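\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\ex}{{\mathbf E}}
\newcommand{\e}{\varepsilon}
\newcommand{\C}{{\mathcal C}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\step}[1]{\medskip\noindent{\em Step #1.}\/ }
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{On Optimal Harvesting of Two Interacting Species: The One-at-a-Time Principle in a Relaxed Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lungu and {\O}ksendal argued heuristically in 2001 that, under nondegenerate noise, it is never optimal to harvest two interacting species at the same time. This paper proves their principle, and finds its limits, for two-species Kolmogorov systems with density-dependent prices. Policies are relaxed in the manner of Stockbridge and Zhu. When the growth rates and prices are real analytic, as in the Lotka--Volterra competition and predator--prey models, some optimal policy harvests one species at a time. An optimal policy can harvest both only on analytic arcs where either species alone would serve, and for a generic price there are no such arcs. Analyticity cannot be weakened to smoothness: there is a model with $C^\infty$ growth rates and constant prices in which every optimal policy almost surely harvests the two species continuously and simultaneously. The proofs use neither concavity nor regularity of the free boundary. They rest on boundary uniqueness for holomorphic functions.

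\medskip
\noindent{\bf Key Words.} Singular stochastic control, interacting populations, relaxed control, local time, unique continuation.

\medskip
\noindent{\bf AMS subject classification.} 93E20, 60J55, 35R35, 92D25.
\end{abstract}

\section{Introduction}

Two interacting species live in a random environment, and both may be harvested. Write $X=(X_1,X_2)$ for their densities and $Z_i$ for the total catch of species $i$. The dynamics are given by the Kolmogorov system
\begin{equation}\label{sde}
dX_i(t)=X_i(t)b_i(X(t))\,dt+X_i(t)\,(\sigma\,dW(t))_i-dZ_i(t),\qquad X(0-)=x\in(0,\infty)^2,
\end{equation}
where $W$ is a planar Brownian motion and $\sigma$ is an invertible constant matrix. Put $a=\sigma\sigma^T$. A unit of species $i$ sells for $f_i(X_i)$, and the manager maximizes expected revenue discounted at rate $r>0$. If one species dies out, the other can still be harvested.

For one species and suitably shaped data, Alvarez \cite{Alv} found the value. Stockbridge and Zhu \cite{SZ} showed that it is attained in a relaxed model, adapted from \cite{KS}, in which an instantaneous harvest passes continuously through the intermediate densities. For several species, verification theorems, special solutions and numerical schemes are available \cite{ALO,HTPY,LO}, but little is known about the form of optimal policies. The main general assertion is the {\em one-at-a-time principle} of Lungu and {\O}ksendal \cite[Principle 2.1]{LO}: if the noise is nondegenerate, it is almost surely never optimal to harvest more than one population at a time. Hening, Tran, Phan and Yin \cite[Principle 2.12]{HTPY} extend it to models with seeding and describe the argument as heuristic.

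That argument runs as follows. Each species is harvested on a curve, the two curves meet in a point, and a nondegenerate planar diffusion does not hit points. There are two gaps. A reflected diffusion can hit a corner \cite{VW}. More seriously, the set where both species are worth harvesting is known only to be closed. For reflected Brownian motion in an orthant, Reiman and Williams \cite{RW} proved that corners receive no pushing, but here the domain is unknown. The available theory of such free boundaries, and of reflection at them, relies on concavity \cite{DF,SS}. This includes the recent work of Chen and Qian \cite{CQ}, who obtain Lipschitz free boundaries up to the corners in two dimensions. Interacting populations do not in general give concave problems.

This paper shows that the principle is a consequence of analyticity. With analytic data, the set where both species are worth harvesting receives no continuous harvest, except along arcs on which the choice of species does not matter. With $C^\infty$ data, every optimal policy can be forced to harvest both species on a Cantor set. Two devices come from \cite{SZ}: we extract information from the linear constraints on occupation measures, and we identify the optimal policies of the counterexample with a single test function.

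\subsection{Formulation of the Relaxed Model}

Throughout, $C$ and $\e$ denote positive constants that may change from line to line. The following assumptions are always in force.
\begin{enumerate}
\item[(A1)] $b\in C^2(\rr_+^2)$ and, for some $\theta_1,\theta_2>0$ and all $j,k$,
\[
\theta_1x_1b_1+\theta_2x_2b_2\le C-\e|x|^2,\qquad
|b|+|x_j\partial_{x_j}b|+|x_jx_k\partial_{x_j}\partial_{x_k}b|\le C(1+|x|).
\]
\item[(A2)] $f_i\in C^3(\rr_+)$ is bounded with bounded derivatives, $\inf f_i>0$, and $f_i'\to0$ at infinity.
\end{enumerate}
They cover all Lotka--Volterra competition and predator--prey systems in which each species limits its own growth. Prices need not be monotone.

A {\em policy} consists of a filtered probability space, a Brownian motion $W$ for its filtration, and an adapted, right-continuous, nondecreasing process $\zeta$ with values in $[0,\infty]^2$ and $\zeta(0-)=0$. Here $\zeta_i$ is the cumulative harvesting mortality, and $X$ is the solution of
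\begin{equation}\label{state}
X_i(t)=x_i\exp\Big(\int_0^t\big(b_i(X(v))-\tfrac12a_{ii}\big)dv+(\sigma W(t))_i-\zeta_i(t)\Big).
\end{equation}
Then \eqref{sde} holds with $dZ_i^c=X_i\,d\zeta_i^c$, where the superscript denotes the continuous part. By (A1), $\xi=\theta\cdot X$ has drift at most $C-\e\xi^2$, and its martingale part has quadratic variation at most $C\xi^2dt$. It\^o's formula and the exponential supermartingale show that $X$ does not explode and that, for some $\e>0$,
\begin{equation}\label{moments}
\sup_t\ex|X(t)|^k<\infty\quad(k\ge1),\qquad \ex\exp\Big(\e\int_0^1|X(t)|^2dt\Big)<\infty.
\end{equation}
These bounds are uniform over policies and locally uniform in $x$.

We call a jump of $Z$ a {\em pulse}. As in \cite{SZ}, a pulse takes no time but moves the state continuously; we let it move first horizontally and then vertically. Let $\Gamma_i(dx\times dt)$ be the sum of $\delta_{X(t)}(dx)\,dZ_i^c(t)$ and, at each pulse time, Lebesgue measure on the leg of the pulse parallel to the $i$th axis. The revenue and the value are
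\[
J(x,\zeta)=\ex\sum_{i=1}^2\int e^{-rt}f_i(x'_i)\,\Gamma_i(dx'\times dt),\qquad V(x)=\sup_\zeta J(x,\zeta).
\]
Any other monotone route through a pulse gives the same revenue. For constant prices, $J$ is the usual revenue.

\begin{defn}
A policy {\em harvests one species at a time} if $\Gamma_1$ and $\Gamma_2$ are almost surely mutually singular. Equivalently, $dZ_1^c$ and $dZ_2^c$ are almost surely carried by disjoint sets of times.
\end{defn}

Pulses must be treated in some such way, since two overabundant species may both have to be cut at time $0$. The content of the principle concerns the continuous harvest.

\section{Reduced Formulation and Main Results}

Let $A$ be the generator of the unharvested system, and put
\[
L=A-r,\qquad F(x)=\sum_i\int_0^{x_i}f_i,\qquad h=LF,\qquad u=V-F.
\]
It\^o's formula and \eqref{moments} give
\begin{equation}\label{reduced}
J(x,\zeta)=F(x)+\ex\int_0^\infty e^{-rt}h(X(t))\,dt.
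\end{equation}
For fixed $x_2$ and large $x_1$, (A1) gives $x_1b_1\le-\e x_1^2$. With (A2), this shows that $h\to-\infty$ as $x_1\to\infty$, and the same holds with the species exchanged. In particular,
\begin{equation}\label{nolines}
\text{$h$ is not constant on any line parallel to an axis.}
\end{equation}

From now on we use the coordinates $y_i=\log x_i$. The symbols $\nabla$, $D$ and $\Delta$, and subscripts on scalar functions such as $u$ and $h$, denote derivatives in $y$. While both species survive, $Y=\log X$ satisfies
\[
dY=\beta(Y)\,dt+\sigma\,dW-d\zeta,\qquad \beta_i=b_i-\tfrac12a_{ii},
\]
and $A=\frac12\tr(aD^2)+\beta\cdot\nabla$. Rectangles are bounded and open, with sides parallel to the axes. We shall see that $u\in C^{1,1}_{\rm loc}$, that $u_i\ge0$, and that species $i$ is harvested only where $u_i=0$. Define
\[
\C=\{u_1>0,\ u_2>0\},\qquad K=\{u_1=u_2=0\}.
\]

\begin{defn}\label{def-arc}
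Let $G$ be a rectangle and let $s$ be analytic near $\overline G$, with $s_1,s_2<0$. A nonempty set $\Sigma=G\cap\{s=0\}$ is an {\em indifference arc} if $h$ is constant on $\Sigma$, $\Sigma\subset K$, and $G\cap\{s>0\}\subset\C$. The union of all indifference arcs is denoted by $\I$.
\end{defn}

At such an arc it is optimal to reflect the state by harvesting the first species alone, and equally optimal to use the second alone. To describe generic prices, let $\mathcal B$ be the Banach space of analytic functions $\tilde f(x)=\sum_{k\ge0}c_ke^{-kx}$ with norm $\sum_k(1+k)^3|c_k|<\infty$.

\begin{thm}\label{thm-main}
Suppose that $b$ is real analytic on $(0,\infty)^2$ and that $f_1,f_2$ are real analytic on $(0,\infty)$.
\begin{enumerate}
\item[{\em (i)}] Under every optimal policy, almost surely, neither $dZ_1^c$ nor $dZ_2^c$ charges the set $\{t:Y(t)\in K\setminus\I\}$. Hence these measures are mutually singular off $\{t:Y(t)\in\I\}$.
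\item[{\em (ii)}] For every initial state there is an optimal policy that harvests one species at a time.
\item[{\em (iii)}] For all $\tilde f$ in a dense $G_\delta$ subset of $\{\tilde f\in\mathcal B:\inf(f_1+\tilde f)>0\}$, the model with prices $(f_1+\tilde f,f_2)$ has $\I=\emptyset$. In that model every optimal policy, from every initial state, harvests one species at a time.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm-counter}
Let $\sigma$ be the identity, $f_1=f_2=1$ and $r>0$. There is $b\in C^\infty(\rr_+^2)$ satisfying {\em (A1)} with the following property. If $x_1,x_2\ge e$, then under every optimal policy the measure $dZ_1^c\wedge dZ_2^c$ almost surely has mass at least $1/2$.
\end{thm}

Optimal policies exist in Theorem~\ref{thm-counter}, by Lemma~\ref{lem-dpp} below. The next example shows that the exceptional set in Theorem~\ref{thm-main}(i) is needed.

\begin{exm}
Take $\sigma$ and $f$ as in Theorem~\ref{thm-counter}, and write $\xi=x_1+x_2$. Define $\psi$ by $\psi(0)=0$, $\psi'(1)=1$ and $\psi''/\psi'=\xi(\xi-1)/(1+\xi^2)$. The analytic growth rates
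\[
b_1=b_2=\frac{r\psi(\xi)}{\xi\psi'(\xi)}-\frac{(\xi-1)|x|^2}{2(1+\xi^2)}
\]
satisfy (A1) and give $L\psi(\xi)=0$. Let $\Psi=\psi(\xi\wedge1)+(\xi-1)^+$. We have $\psi'>1$ on $[0,1)$. For $\xi\ge1$ we have $(\psi/\psi')'\le1$, so $L\Psi\le r(\psi/\psi'-\Psi)\le0$. As in \cite{SZ}, It\^o's formula shows that $V=\Psi$ and that reflection at $\xi=1$ is optimal. One may reflect with $\zeta_1^c=\zeta_2^c$, which harvests both species together.
\end{exm}

\section{The Proof of Theorem~\ref{thm-main}}

We first derive necessary conditions for optimality, and then show that local time on a curve ignores sets of zero length. These two subsections do not use analyticity. The central step, Proposition~\ref{prop-key}, treats the parts of $K$ that have positive length.

\subsection{Optimality Conditions}

\begin{lem}\label{lem-dpp}
The function $u$ is continuous and nondecreasing in each variable. Optimal policies exist and can be selected measurably in $x$, and for each $x$ their laws form a compact set. The process
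\[
M(t)=e^{-rt}u(X(t))+\int_0^te^{-rv}h(X(v))\,dv,\qquad M(0-)=u(x),
\]
is a supermartingale under every policy. It is a martingale if and only if the policy is optimal.
\end{lem}

\begin{proof}
Topologize the paths of $W$ by locally uniform convergence, and the monotone paths $e^{-\zeta_i}$ by convergence at continuity points $t>0$. The latter path space is compact. Independence of the increments of $W$ from the past is preserved by weak limits. Hence the laws of policies form a compact set, which does not depend on $x$.

By Gronwall's inequality, the integral in \eqref{state} depends continuously on $(x,W,e^{-\zeta})$, locally uniformly in $t$, wherever there is no explosion. By \eqref{moments} and \eqref{reduced}, $J$ is jointly continuous in $x\in\rr_+^2$ and the law. This gives continuity, existence, compactness and measurable selection. Policies can be conditioned and concatenated at stopping times, so the usual dynamic programming argument (cf.\ \cite{HS}) gives the assertions about $M$. An initial pulse shows that $u$ is nondecreasing.
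\end{proof}

We localize as follows. A {\em piece} of a policy in a rectangle $G$ starts at a stopping time at which $Y\in G$. We condition on that event and reset the clock, $W$ and $\zeta$ to zero. The piece ends at the time $T$, which is the smaller of $1$ and the first time that the path, with its pulses filled in, meets $\partial G$. A pulse in progress is cut off there. Then $T>0$ and $|\zeta(T)|\le C+C|W(T)|$. Pieces started at rational times cover all continuity times $t>0$ with $Y(t)\in G$.

On a piece of an optimal policy, $M$ is still a martingale. Indeed, cutting off the last pulse can only increase $M(T)$, and the resulting process is a supermartingale.

\begin{lem}\label{lem-ito}
Under any policy, $Y$ spends zero time in each Lebesgue null set, and It\^o's formula holds on pieces for $C^{1,1}$ functions of $Y$.
\end{lem}

\begin{proof}
Let $m(B)=\ex\int_0^T\one_B(Y)\,dt$ for a piece. It\^o's formula for smooth functions says that $\frac12\tr(aD^2m)=\nu+\operatorname{div}\mu$, where $\nu$ and $\mu$ are finite measures with compact support. The fundamental solution of this operator and its gradient are locally integrable. Convolution therefore shows that $m$ has a density. The second assertion follows by mollification.
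\end{proof}

The passage from semiconvexity to $C^{1,1}$ in the next proof is classical; see \cite{Kry}.

\begin{prop}\label{prop-nec}
We have $u\in C^{1,1}_{\rm loc}(\rr^2)$ and $Lu+h\le0$ a.e., with equality in $\C$. On every piece of an optimal policy:
\begin{enumerate}
\item[{\em (a)}] $(Lu+h)(Y(t))=0$ for a.e.\ $t$, and $u_i(Y)\,d\zeta_i^c=0$;
\item[{\em (b)}] $u$ and $\nabla u$ are constant along each pulse, and no pulse meets $\C$;
\item[{\em (c)}] the process $p=\nabla u(Y)$ satisfies
\begin{equation}\label{adjoint}
dp=D^2u(Y)\,\sigma\,dW+\big(rp-D\beta(Y)^Tp-\nabla h(Y)\big)dt.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Take an optimal policy from $y$. For small $z\in\rr^2$, put $\chi(t)=(1-t)^+$ and
\[
\vartheta^z=\sigma^{-1}\big(\beta(Y+z\chi)-\beta(Y)-z\chi'\big),
\]
where a coordinate equal to $-\infty$ is left unchanged by the shift. Let $\mathcal E^z$ be the stochastic exponential of $\int\vartheta^z\cdot dW$ at time $1$. By (A1), $|\vartheta^z|\le C|z|(1+|X|)$, and the first two $z$-derivatives of $\vartheta^z$ are $O(1+|X|)$. By \eqref{moments}, $\mathcal E^z$ is a probability density bounded in $L^4$. Under it, $Y+z\chi$ is the state process of a policy from $y+z$. Therefore
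\[
u(y+z)\ge\ex\Big[\mathcal E^z\int_0^\infty e^{-rt}h(Y+z\chi)\,dt\Big],
\]
with equality at $z=0$. The right side is $C^2$ in $z$, with bounds locally uniform in $y$. Thus $u$ is locally semiconvex.

The supermartingale property for $\zeta=0$ gives $Lu+h\le0$ in distributions. Locally, then, $D^2u$ is bounded below and $\tr(aD^2u)$ is bounded above, so $u\in C^{1,1}_{\rm loc}$.

Apply It\^o's formula to the martingale $M$. Its $dt$, $d\zeta^c$ and pulse terms are all nonpositive, so each vanishes. This gives (a) and the constancy of $u$ along pulses, whence $u_i=0$ on a leg parallel to the $i$th axis. If $y'\le y$ coordinatewise and $u(y')=u(y)$, then $u(y+z)-u(y'+z)$ has a minimum at $z=0$. Hence $\nabla u(y')=\nabla u(y)$, which proves (b). An optimal policy from a point of $\C$ does not harvest before leaving a small disc, so $Lu+h=0$ in $\C$.

For (c), run the piece from $Y(0)+z$ with the same $W$ and $\zeta$. The new state is $Y+\Pi z+o(|z|)$, uniformly, where $\Pi'=D\beta(Y)\Pi$ and $\Pi(0)$ is the identity. The corresponding process $M^z$ is a supermartingale, and $M^0$ is a martingale. Taking directional derivatives in opposite directions shows that
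\[
e^{-rt}\Pi(t)^Tp(t)+\int_0^te^{-rv}\Pi(v)^T\nabla h(Y(v))\,dv
\]
is a martingale. So $p$ has the drift stated in \eqref{adjoint}. Its martingale part is continuous by (b), and has quadratic variation at most $C\,dt$ because $\nabla u$ is Lipschitz.

Let $R$ be the difference between this martingale part and $\int D^2u(Y)\sigma\,dW$. For a.e.\ $t$, almost surely on $\{t<T\}$, the map $\nabla u$ is differentiable at $Y(t)$ and $\zeta$ is differentiable at $t$. With Lebesgue's differentiation theorem, this gives $(R(t+\delta)-R(t))/\sqrt\delta\to0$ in probability for a.e.\ $t$. The fourth moments are bounded, so the convergence holds in $L^2$. Thus the Lipschitz function $\ex|R(t)|^2$ has derivative zero a.e., and $R=0$.
\end{proof}

\begin{lem}\label{lem-star}
Put $K^*=K\cap\{h=ru,\ h_1\le0,\ h_2\le0\}$. Under an optimal policy, almost surely, $Y(t)\notin K\setminus K^*$ for all $t\ge0$.
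\end{lem}

\begin{proof}
The set $K\setminus K^*$ is a countable union of compact sets, each lying in a rectangle on which one of the following holds: some component of the drift in \eqref{adjoint} is negative, or $|ru-h-\beta\cdot\nabla u|\ge\e$. Suppose one of these sets is visited, and start a piece at the first visit. Then $p(0)=0$.

The first alternative contradicts $p\ge0$. Under the second, Proposition~\ref{prop-nec}(a) bounds $|D^2u(Y)\sigma|$ away from zero. Hence $\ex|p(\delta\wedge T)|^2\ge\e\delta$ for small $\delta$. On the other hand, $\ex|p(\delta\wedge T)|\le C\delta$ because $p\ge0$, and $\ex|p(\delta\wedge T)|^4\le C\delta^2$. H\"older's inequality gives $\ex|p(\delta\wedge T)|^2\le C\delta^{4/3}$, a contradiction.
\end{proof}

\subsection{Local Time on a Curve}

Fix a piece of any policy in $G$. Let $s$ be a $C^{1,1}$ function with nonvanishing gradient near $\overline G$, and put $\Sigma=\{s=0\}$. Suppose $R$ is the sum of a stochastic integral with respect to $W$ and a process of finite variation. We write $\lambda[R]$ for the nonatomic part of the latter, regarded as a measure in time and restricted to $\{t:Y(t)\in\Sigma\}$. This set of times is Lebesgue null. So $dt$ terms do not contribute to $\lambda[R]$, and a Girsanov transformation does not change it.

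By Tanaka's formula, the continuous finite variation part of a nonnegative process of this kind equals, on its zero set, half its local time at $0$. Consequently
\begin{equation}\label{mono}
R\le R'\quad\Longrightarrow\quad\lambda[R]\le\lambda[R']\ \text{ on }\{R=R'\}.
\end{equation}
If $s_1,s_2<0$, It\^o's formula also gives
\begin{equation}\label{push}
\lambda[s(Y)]\ge\e\,(d\zeta_1^c+d\zeta_2^c)\quad\text{on }\{Y\in\Sigma\}.
\end{equation}

We will need the theorem of F. and M. Riesz \cite[Theorem 17.13]{Rud}: a finite complex measure $m$ on the circle is absolutely continuous if $\widehat m(k)=\int e^{ik\alpha}m(d\alpha)$ vanishes for all $k>0$. Conjugate functions also play a central role in the treatment of oblique reflection in \cite{BCMR}.

\begin{lem}\label{lem-riesz}
If $B\subset\Sigma$ is a Borel set of zero length, then $\lambda[\,|s(Y)|\,]$ almost surely does not charge $\{Y\in B\}$. If $s_1,s_2<0$, neither does $d\zeta^c$. In particular, $d\zeta^c$ does not charge the visits to any given point.
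\end{lem}

\begin{proof}
The last two assertions follow from the first by \eqref{mono} and \eqref{push}. For the first, we may take $G$ small and change coordinates linearly so that $a$ is the identity. Identify the plane with $\mathbb C$, and let $\gamma$ parametrize $\Sigma$ by arc length. The map
\[
(\alpha,\eta)\longmapsto\gamma(\alpha)+i\big(\gamma(\alpha+\eta)-\gamma(\alpha)\big)
\]
is a local $C^{1,1}$ diffeomorphism whose differential is a rotation where $\eta=0$. Let $(\alpha(t),\eta(t))$ be the coordinates of $Y(t)$, with $|\alpha|<\pi$. Since $|s(Y)|\le C|\eta|$, it suffices to prove absolute continuity of
\[
\ell(\cdot)=\ex\int\one\{\alpha(t)\in\cdot\}\,\lambda[\,|\eta|\,](dt).
\]

The process $(\alpha,z)=(\alpha,|\eta|)$ lives in a closed half-plane. The covariance of its martingale part is the identity plus $O(z)$, and its finite variation part has integrable variation. Apply It\^o's formula to the harmonic function $e_k/|k|$, where $e_k=e^{ik\alpha-|k|z}$ and $k$ is a nonzero integer. Taking expectations gives
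\begin{equation}\label{fourier}
\int e_k\,(i\sgn(k)\,d\mu_1-d\mu_2)+\int|k|z\,e_k\,(d\nu_1+i\sgn(k)\,d\nu_2)=O(1/|k|).
\end{equation}
The four measures are real, finite and independent of $k$. The $\mu_j$ are the expected occupation measures of the two finite variation parts, each jump being spread along its line segment. The $\nu_j$ come from the $O(z)$ error in the covariance. Jumps contribute nothing to $\mu_2$ on $\{z=0\}$, so the restriction of $\mu_2$ to that line is $\ell$.

For $z>0$, the sequence $e^{-|k|z}$ consists of the Fourier coefficients of the Poisson kernel. The sequence $|k|ze^{-|k|z}$ belongs to $-z\partial_z$ of that kernel, which is dominated in absolute value by the kernel itself. Thus the parts of the measures in $\{z>0\}$ contribute Fourier coefficients of real $L^1$ functions. The right side of \eqref{fourier} is square summable and conjugate symmetric, so it comes from a real $L^2$ function. Hence
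\[
\widehat\ell(k)+\widehat\varphi(k)=i\sgn(k)\,\widehat m(k),\qquad k\ne0,
\]
for some real $\varphi\in L^1$ and some real finite measure $m$. By the theorem of F. and M. Riesz, $\ell+\varphi\,d\alpha-im$ is absolutely continuous. Taking real parts finishes the proof.
\end{proof}

\subsection{The Corner Set: Proof of Part (i)}

Assume now that the data are analytic. An optimal path never visits the interior of $K$. Otherwise it would spend positive time there, whereas $u$ is locally constant there and $Lu+h=h-ru$ vanishes only on a null set.

We next show that the rest of $K^*$ lies essentially on curves, near which $\nabla u$ can be compared with a vector field built from the Cauchy--Kovalevskaya theorem.

\begin{lem}\label{lem-charts}
The set $K^*$ is covered by the interior of $K$, a countable set, and countably many sets $G\cap\{s=0\}$ of the following kind. There are rectangles with $\overline G\subset G'$, an integer $n\ge2$, and, near $\overline{G'}$, a $C^{1,1}$ function $s$ with $s_1,s_2<0$ and a $C^{1,1}$ vector field $Q$. With $P=\nabla u-Q$, they satisfy:
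\begin{enumerate}
\item[{\em (a)}] each component of $Q$ has modulus between $\e|s|^n$ and $C|s|^n$, and $|DQ|\le C|s|^{n-1}$;
\item[{\em (b)}] a.e.\ on $\{Lu+h=0\}$, the matrix $\sigma^T(DP)\sigma$ is within $C|P|$ of a symmetric trace-free matrix, and
\[
AQ=rQ-D\beta^TQ-\nabla h+O(|P|);
\]
\item[{\em (c)}] if $P=0$ on $G'\cap\{s>0\}$, then $G'\cap\{s=0\}$ is an indifference arc.
\end{enumerate}
\end{lem}

\begin{proof}
{\em Case 1: points $y^0\in K^*$ with $h_1h_2\ne0$.} Here $h_1,h_2<0$. Put $c_0=u(y^0)$. Near $(y^0,c_0)$, the surface $\{(y,c):h(y)=rc\}$ is analytic and noncharacteristic for $L$. The Cauchy--Kovalevskaya theorem gives an analytic function $U(y,c)$ with $LU+h=0$ such that $U-c$ and its first derivatives vanish on the surface. Since $L(U-c)=-(h-rc)$, comparison of leading terms gives
\[
U(y,c)=c-(h(y)-rc)^3k(y,c),\qquad k=\frac1{3|\sigma^T\nabla h|^2}\ \text{ on the surface}.
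\]
As $U_c=1$ on the surface, the equation $u(y)=U(y,c(y))$ defines a $C^{1,1}$ function $c(y)$ near $y^0$, with $c(y^0)=c_0$ and $\nabla c(y^0)=0$. Set
\[
s(y)=h(y)-rc(y),\qquad Q(y)=(\nabla_yU)(y,c(y)),\qquad n=2.
\]
Then $\nabla s(y^0)=\nabla h(y^0)$ and $h-ru=s(1+rks^2)$. So, near $y^0$, we have $s_1,s_2<0$ and $K^*\subset\{s=0\}$. Moreover
\[
Q=-3ks^2\nabla h+O(|s|^3),\qquad DQ=O(|s|),\qquad P=U_c\nabla c .
\]
This gives (a), and shows that $|\nabla c|$ is comparable to $|P|$. Differentiating the two expressions for $P$ gives
\[
DP=D^2u-D_y^2U+O(|P|)=U_cD^2c+O(|P|).
\]
Where $Lu+h=0$, subtracting the equation for $U$ gives $\frac12\tr\big(a(D^2u-D_y^2U)\big)=-\beta\cdot P$. This proves the first part of (b), and also that $Ac=O(|P|)$. By the chain rule, $AQ=(A\nabla_yU)(y,c(y))+O(|P|)$. Differentiating $LU+h=0$ in $y$ now gives the second part of (b).

In the situation of (c), $c=c_0$ on the connected set $G'\cap\{s\ge0\}$. There $s$ agrees with the analytic function $h-rc_0$, and $\nabla u=Q$. Since $u_i\ge0$, (a) shows that the conditions of Definition~\ref{def-arc} hold. Countably many such rectangles cover the points of this case.

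\medskip
\noindent{\em Case 2: points of $K^*$ with $h_1h_2=0$.} By \eqref{nolines}, the analytic function $h_1h_2$ is not identically zero. Its zero set is therefore a countable union of points and analytic arcs. After deleting countably many points, we may assume that on each arc either the tangential derivative of $h$ never vanishes, or $h$ is constant and the tangent is nowhere parallel to an axis. Here we have used \eqref{nolines} again: an analytic function constant on a segment is constant on the whole line.

On an arc of the first type, the points of $K^*$ are simple zeros of $h-ru$, so they form a countable set. On an arc of the second type, $u=h/r$ has the same value $c_0$ at all points of $K^*$. Suppose such an arc is increasing. By monotonicity, $u$ is constant on the rectangle spanned by any two of these points, so all but at most two of them are interior to $K$.

Suppose finally that the arc is a decreasing graph $y_2=\gamma(y_1)$, and put $s=\gamma(y_1)-y_2$. Near each of its points, with countably many exceptions, $h-rc_0=s^{n-1}k$ with $n\ge2$ and $k$ analytic and nonvanishing. Let $U$ solve $LU+h=0$ with $U=c_0$ and $\nabla U=0$ on the arc. Comparison of leading terms shows that $U-c_0$ is $s^{n+1}$ times a nonvanishing analytic function. With $Q=\nabla U$, this gives (a) and (c), and the identity for $AQ$ holds exactly.

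For the first part of (b), however, this choice leaves an extra term $r(u-U)$ in the trace. We remove it as follows. Let $U^0$ solve $LU^0=0$ with $U^0=1$ and $\nabla U^0=0$ on the arc, so that $U^0-1$ vanishes to exactly second order. We distinguish the points of $K^*$ on the arc that are isolated in $K^*\cap\{s=0\}$, which form a countable set, from the others. Near the others we keep $Q=\nabla U$, and record the weaker statement
\begin{equation}\label{weakb}
\text{$\sigma^T(DP)\sigma$ is symmetric, with trace $2r(u-U)-2\beta\cdot P$, \ a.e.\ on $\{Lu+h=0\}$.}
\end{equation}
In this case the first part of (b) is to be read as \eqref{weakb}. We call these charts {\em degenerate}; Lemma~\ref{lem-degenerate} below disposes of the additional term.
\end{proof}

The additional term in \eqref{weakb} is controlled by a pathwise estimate. For a degenerate chart write $d=u-U$, so that $P=\nabla d$. Every point of $K^*$ on the arc has $d=0$ and $P=0$. For a chart from Case~1 put $d=0$. In both cases define
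\[
\Phi=\sigma^TP,\qquad N=\sigma^T(DP)\sigma,\qquad E=\overline G\cap\{s=0,\ P=0,\ d=0\}.
\]
The points of $K^*$ covered by the chart lie in $E$. Off $\C$ some $u_i$ vanishes, so (a) gives
\begin{equation}\label{offC}
|\Phi|\ge\e|s|^n,\qquad |DQ|\le C|\Phi|^{1-1/n}\qquad\text{off }\C.
\end{equation}

\begin{lem}\label{lem-degenerate}
For any chart, put $\varrho=(|\Phi|^2+d^2)^{1/(2n)}$. On a piece of an optimal policy in $G$, the process $\varrho(Y)$ is the sum of a stochastic integral and a process of finite variation, and $\lambda[\varrho(Y)]=0$ on $\{Y\in E\}$.
\end{lem}

\begin{proof}
Subtract It\^o's formula for $Q(Y)$ from \eqref{adjoint}. By (b), apart from pulses,
\[
d\Phi(Y)=N\,dW+O(|\Phi|)\,dt+\sigma^T(DQ)\,d\zeta^c.
\]
The scalar process $d(Y)$ has diffusion coefficient $O(|\Phi|)$, drift $O(|d|)$, and $d\zeta^c$ coefficient $O(|\Phi|)$. For $0<\delta\le1$, put $\omega=(|\Phi|^2+d^2+\delta)^{1/2}$ and $\kappa=1/n$. As a function of $(\Phi,d)\in\rr^3$, $\omega^\kappa$ has first derivatives $O(\omega^{\kappa-1})$ and second derivatives $O(\omega^{\kappa-2})$. Its Laplacian in the two variables $\Phi$ is
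\[
\kappa\omega^{\kappa-4}\big(2d^2+2\delta+\kappa|\Phi|^2\big)\ge\kappa^2\omega^{\kappa-2}.
\]
The square of a symmetric trace-free $2\times2$ matrix is a multiple of the identity. By (b) or \eqref{weakb}, therefore, $NN^T$ equals $\frac12|N|^2$ times the identity, up to an error $O(|N|\omega+\omega^2)$. Here $|N|$ is the Hilbert--Schmidt norm. So the drift of $\omega^\kappa$ is $\frac14|N|^2$ times the above Laplacian, plus $O(|N|\omega^{\kappa-1}+\omega^\kappa)$. By Young's inequality, it lies between
\[
\e|N|^2\omega^{\kappa-2}-C\qquad\text{and}\qquad C|N|^2\omega^{\kappa-2}+C .
\]

Harvesting takes place off $\C$. By \eqref{offC}, the $d\zeta^c$ coefficient of $\omega^\kappa$ is thus bounded uniformly in $\delta$, and it is zero where $\varrho=0$. Along a pulse $\nabla u$ is constant, so the same bound shows that $\omega^\kappa$ changes by at most $C$ times the size of the pulse. Taking expectations, we obtain
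\[
\ex\int_0^T|N|^2\omega^{\kappa-2}\,dt\le C
\]
uniformly in $\delta$. Let $\delta\downarrow0$. Then $N=0$ at a.e.\ time with $\varrho=0$, and $|N|^2\varrho^{1-2n}\one\{\varrho>0\}$ is integrable. This function, plus a constant, dominates the drifts and the squared martingale integrands, up to a constant factor. Hence every term of It\^o's formula converges, by dominated convergence. In the limit the $d\zeta^c$ coefficient still vanishes on $\{\varrho=0\}\supset E$.
\end{proof}

The lemma is an analogue of the boundary property in \cite{RW}, with $\varrho$ in place of the distance to a corner. The next result converts it into a statement about the harvest. Its first step is a form of the Luzin--Privalov uniqueness theorem, combined with the Bers--Vekua similarity principle.

\begin{prop}\label{prop-key}
For any chart, either $G'\cap\{s=0\}$ is an indifference arc, or under every optimal policy $d\zeta^c$ does not charge $\{Y\in E\cap G\}$.
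\end{prop}

\begin{proof}
Write $\Sigma=\{s=0\}$. By Lemma~\ref{lem-charts}(c), we may assume that $\varrho$ does not vanish identically on the connected set $D=G'\cap\{s>0\}$. Using \eqref{offC}, choose $C_0$ with $C_0\varrho\ge2|s|$ off $\C$, and define
\[
O=G'\cap\{s>C_0\varrho\}\subset\C\cap D.
\]
A component of $O$ on which $\varrho\equiv0$ would be both open and closed in $D$. Hence there is no such component. Note also that $\varrho=0$ on $\partial O\cap\Sigma$.

\step1 {\em For a.e.\ $y\in O$, the Brownian motion $y+\sigma W$ almost surely leaves $O$ at a point not on $\Sigma$.}

We use the complex coordinate $\sigma^{-1}y$. For a chart from Case~1, let $\phi=\Phi^1-i\Phi^2$, where $\Phi^1,\Phi^2$ are the components of $\Phi$. Since $Lu+h=0$ in $O$, property (b) says that
\begin{equation}\label{dbar}
|\bar\partial\phi|\le C|\phi|\quad\text{a.e.\ in }O.
\end{equation}
Also $\phi$ is Lipschitz, vanishes on $\partial O\cap\Sigma$, and is not identically zero on any component of $O$.

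For a degenerate chart we have $Ld=0$ in $O$. Take $G'$ so small that the function $U^0$ above is positive. Then $d/U^0$ solves an equation with principal part $\frac12\tr(aD^2)$, bounded drift, and no zeroth-order term. Form $\phi$ from $\sigma^T\nabla(d/U^0)$ in place of $\Phi$. Again \eqref{dbar} holds and $\phi=0$ on $\partial O\cap\Sigma$. If $\phi\equiv0$ on a component of $O$, then $d/U^0$ is a constant there, and this constant is nonzero because $\varrho\not\equiv0$. The boundary of that component does not meet $\Sigma$, so it may be ignored.

In either case write $\bar\partial\phi=B\phi$ with $B$ bounded, and let $w$ be the Cauchy transform of $B\one_O$. Then $w$ is bounded and $\phi e^{-w}$ is holomorphic in $O$. The function $\log|\phi e^{-w}|$ is subharmonic, bounded above, finite a.e., and tends to $-\infty$ at $\partial O\cap\Sigma$. The submartingale inequality proves the claim.

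\step2 Let $g(y)$ be the expected exit time of $y+\sigma W$ from $O$, with $g=0$ off $O$. {\em For almost every $y\in\Sigma\cap\overline G$, with respect to length,}
\begin{equation}\label{littleo}
\sup_{|y'-y|<\rho}g(y')=o(\rho)\qquad(\rho\downarrow0).
\end{equation}

Put $A_0=\frac12\tr(aD^2)$, and let $\pi_y$ be the exit distribution from $y\in O$. Dynkin's formula and the symmetry of the Green function give
\[
A_0g=-\one_O+\int_O\pi_y\,dy
\]
in distributions on $\rr^2$. By Step 1, this finite measure has no mass on $\Sigma$. The density theorem for measures then shows that, at almost every $y\in\Sigma$, its total variation on the disc of radius $\rho$ about $y$ is $o(\rho)$.

The barrier $1-e^{-Cs}$, with $C$ large, gives $0\le g\le Cs^+$. Thus the functions $z\mapsto g(y+\rho z)/\rho$ are locally bounded. Each of their weak limits is $A_0$-harmonic in the plane and zero on a half-plane, hence zero. Being nonnegative, they converge to zero in $L^1_{\rm loc}$. By the strong Markov property, $g(y')$ is at most $C\rho^2$ plus the average of $g$ over the ellipse $y'+\sigma\{|z|<\rho\}$. This proves \eqref{littleo}.

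By Egorov's theorem, $E$ is the union of a set of zero length and countably many compact sets $E'$ satisfying
\begin{equation}\label{egorov}
\sup\{g(y):\dist(y,E')\le\rho\}=o(\rho).
\end{equation}
Lemma~\ref{lem-riesz} deals with the set of zero length. Fix one of the sets $E'$ and a piece of an optimal policy in $G$. By an equivalent change of measure, we may assume that $dY=\sigma\,dW-d\zeta$ on the piece. Put
\[
R=\big(s(Y)-C_0\varrho(Y)\big)^+ .
\]
This is a semimartingale by Lemma~\ref{lem-degenerate}. It is continuous, because it vanishes at both ends of each pulse. It is positive exactly when $Y\in O$, and at those times there is no harvesting.

\step3 {\em Almost surely, no excursion of $R$ from $0$ begins at a time when $Y\in E'$.}

Given $\rho>0$, set $\tau_0'=0$ and
\[
\tau_k=T\wedge\inf\{t\ge\tau'_{k-1}:Y(t)\in E'\},\qquad
\tau'_k=T\wedge\inf\{t\ge\tau_k:|Y(t)-Y(\tau_k)|\ge\rho\}.
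\]
Let $n_\rho$ be the number of $k\ge1$ with $\tau_k'<T$. For each such $k$,
\[
1\le4\rho^{-2}|\sigma(W(\tau_k')-W(\tau_k))|^2+2\rho^{-1}|\zeta(\tau_k')-\zeta(\tau_k)|.
\]
On $[\tau_k,\tau_k')$ we have $|s(Y)|\le C\rho$. The local times of $s(Y)$ have bounded expectations, so the occupation time formula gives
\[
\ex\,n_\rho\le C\rho^{-2}\,\ex\int_0^T\one\{|s(Y)|\le C\rho\}\,dt+C\rho^{-1}\le C\rho^{-1}.
\]

Let $S_\rho$ be the sum, over these $k$, of the time from $\tau_k'$ until $Y$ is outside $O$ or the piece ends. If $Y(\tau_k')\in O$, there is no pulse at $\tau_k'$, so $\dist(Y(\tau_k'),E')\le\rho$. From then until it leaves $O$, $Y$ moves as a Brownian motion. By \eqref{egorov},
\[
\ex\,S_\rho\le o(\rho)\,\ex\,n_\rho\longrightarrow0.
\]
Now suppose $(t_0,t_1)\subset[0,T]$ is an excursion interval with $Y(t_0)\in E'$. For each $\rho$, $t_0$ belongs to some $[\tau_k,\tau_k')$. Since $Y(t)\ne Y(t_0)$ on $(t_0,t_1)$, this $\tau_k'$ tends to $t_0$ as $\rho\downarrow0$. Hence $\liminf S_\rho\ge t_1-t_0>0$. By Fatou's lemma, this event has probability zero.

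\step4 We use the Az\'ema--Yor balayage formula \cite[Theorem VI.4.2]{RY}. If $R$ is a continuous semimartingale, $H$ is bounded and predictable, and $l_t=\sup\{v<t:R(v)=0\}$ with $\sup\emptyset=0$, then
\[
H(l_t)R(t)=H(0)R(0)+\int_0^tH(l_v)\,dR(v).
\]
Take $H(t)=\one_{E'}(Y(t-))$, with $Y(0-)=Y(0)$. A pulse from $E'$ ends off $\C$ at a point with $s>0$. There $s-C_0\varrho<0$, so no excursion begins at such a pulse. Together with Step 3, this shows that $H(l_t)=0$ whenever $R(t)>0$. Hence the integral in the formula vanishes identically. On $\{R=0\}$ we have $l_v=v$ for all but countably many $v$. Therefore $\lambda[R]=0$ on $\{Y\in E'\}$.

Finally, $s(Y)\le R+C_0\varrho(Y)$, with equality on $\{Y\in E'\}$. On that set, \eqref{mono}, \eqref{push} and Lemma~\ref{lem-degenerate} yield
\[
\e\,(d\zeta_1^c+d\zeta_2^c)\le\lambda[s(Y)]\le\lambda[R]+C_0\lambda[\varrho(Y)]=0.\qedhere
\]
\end{proof}

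Part (i) of Theorem~\ref{thm-main} now follows. An optimal path visits neither $K\setminus K^*$ nor the interior of $K$, and countable sets are not charged, by Lemma~\ref{lem-riesz}. Lemma~\ref{lem-charts} and Proposition~\ref{prop-key} cover the rest of $K\setminus\I$. Off $K$, the two harvests are carried by the disjoint sets $\{u_1=0<u_2\}$ and $\{u_2=0<u_1\}$. After an extinction, at most one species is harvested.

\subsection{Indifference Arcs: Proof of Parts (ii) and (iii)}

Let $\Sigma=G\cap\{s=0\}$ be an indifference arc. From a point of $G\cap\{s\ge0\}$, the state can be reflected at $\Sigma$ by harvesting species $i$ alone until it leaves $G$. This is oblique reflection at a smooth curve \cite{LS}. During it $M$ is a martingale, because $Lu+h=0$ below the arc and $u_i=0$ on it. Note also that two indifference arcs with a common point coincide near that point, since neither can pass just below the other.

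\begin{proof}[Proof of Theorem~\ref{thm-main}(ii)]
Choose indifference arcs $G_j'\cap\{s^j=0\}$, $j\ge1$, and rectangles with $\overline{G_j}\subset G_j'$, such that the smaller arcs $G_j\cap\{s^j=0\}$ cover $\I$. Put $D_j=\overline{G_j}\cap\{s^j\ge0\}$.

Define a policy $\zeta^m$ as follows. If the state lies in some $D_j$ with $j\le m$, take the least such $j$ and reflect with species $1$ until the state leaves $G_j'$. Otherwise follow a measurably selected optimal policy until the state enters $D_1\cup\dots\cup D_m$. Then repeat. Each reflecting stage lasts at least a fixed positive time with conditional probability at least $1/2$, so the stages do not accumulate. The process $M$ is a martingale, and $\zeta^m$ is optimal.

While the state is in $D_j$ with $j\le m$, some reflecting stage is running. If the state is on the $j$th arc, it is also on the arc of that stage, and the two arcs agree nearby. It therefore cannot cross the $j$th arc inside $G_j$. Hence $\zeta^m$ has the following property for $j\le m$:
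\begin{equation}\label{closed}
s^j(Y(t))>0\ \text{ and }\ \overline{Y([t,t'])}\subset G_j\quad\Longrightarrow\quad\zeta_2(t')=\zeta_2(t).
\end{equation}

By Lemma~\ref{lem-dpp}, a subsequence converges in law to an optimal policy $\zeta$. Realize the convergence almost surely. The exponents in \eqref{state} without the harvesting terms converge locally uniformly, and the monotone functions $\zeta_i^m$ converge at continuity times. Thus, if $t_m\to v>0$, all limit points of $Y_i^m(t_m)$ lie between $Y_i(v)$ and $Y_i(v-)$. Since $G_j$ is a rectangle, the hypothesis of \eqref{closed} for $Y$, at continuity times $0<t<t'$, implies the same hypothesis for $Y^m$ when $m$ is large. So $\zeta$ satisfies \eqref{closed} at such times, for every $j$.

Take a piece of $\zeta$ in $G_j$, and let $\tau$ be its first time with $s^j(Y)\ge0$. The process $s^j(Y)$ is a nondegenerate It\^o process with bounded coefficients, plus a nondecreasing process. On $\{\tau<T\}$ it is therefore positive at times arbitrarily soon after $\tau$. By \eqref{closed}, $\zeta_2$ is constant on $(\tau,T)$. Hence $d\zeta_2^c$ does not charge $\{Y\in\I\}$. By part (i), while both species survive, $dZ_2^c$ is carried by $\{u_2=0<u_1\}$ and $dZ_1^c$ by $\{u_1=0\}$.
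\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(iii)]
For a policy, let $m$ be the marginal in the first density of the discounted occupation measure $\ex\int e^{-rt}\Gamma_1(\cdot\times dt)$. By \eqref{moments}, its mass is bounded over policies, locally uniformly in $x$. Adding $\tilde f$ to $f_1$ adds $\int\tilde f\,dm$ to the revenue. So the value is a continuous convex function of $\tilde f\in\mathcal B$, and each optimal policy gives a subgradient.

By Mazur's theorem \cite[Theorem 1.20]{Phe}, a continuous convex function on an open convex subset of a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set. Intersect these sets over rational $x$, and fix $\tilde f$ in the intersection. The functions $e^{-kx}$ determine finite measures. Hence, in the perturbed model, all optimal policies from a rational $x$ have the same $m$.

Suppose this model has an indifference arc $\Sigma=G\cap\{s=0\}$. Choose $\varphi\in C_c^\infty(\rr)$ such that $\varphi(y_1)$ vanishes on a subarc of $\Sigma$ but not on all of $\Sigma$. From $y\in G\cap\{s\ge0\}$, consider the optimal policy that reflects with species $i$ until it leaves $G$ and then follows a fixed measurable selection. Let $v^{(i)}(y)$ be the integral of $\varphi(\log x_1)/x_1$ with respect to its measure $m$.

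By the Feynman--Kac representation and local regularity for the oblique derivative problem \cite[Section 6.7]{GT}, $v^{(i)}$ is smooth up to $\Sigma$ and
\[
Lv^{(i)}=0\ \text{ in }G\cap\{s>0\},\qquad \partial_{y_1}v^{(1)}=\varphi,\quad\partial_{y_2}v^{(2)}=0\ \text{ on }\Sigma.
\]
The two functions agree at points with rational $x$, so they are one function $v$, and $\nabla v=(\varphi,0)$ on $\Sigma$. On the subarc where $\varphi=0$, $v$ equals a constant $c$.

Let $v^*$ be the analytic solution of $Lv^*=0$ near $\Sigma$ with $v^*=c$ and $\nabla v^*=0$ on $\Sigma$. By Holmgren's theorem, $v=v^*$ just below the subarc. Both functions are analytic in a connected one-sided neighborhood of $\Sigma$, so they agree throughout it. Then $\varphi=0$ on all of $\Sigma$, a contradiction. Thus $\I=\emptyset$, and part (i) completes the proof.
\end{proof}

\section{The Proof of Theorem~\ref{thm-counter}}

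We make it optimal to keep the state in a string of small cells placed along the diagonal, one for each gap of a Cantor set of positive measure. The state diffuses inside the cells. It must also cross the Cantor set, which it can do only by moving along the diagonal.

\step1 {\em The model.} Let $\Lambda\subset[0,1]$ be closed and nowhere dense, with $0,1\in\Lambda$ and Lebesgue measure $|\Lambda|=1/2$. Put $\gamma(z)=z+\frac12\dist(z,\Lambda)$ on $[0,1]$, and $\gamma=1$ on $[1,\infty)$. On $[0,1]$, $\gamma$ is an increasing homeomorphism with fixed point set $\Lambda$. Define
\[
D=\{y\in[0,1]^2:y_1\le\gamma(y_2),\ y_2\le\gamma(y_1)\}.
\]
For $y\in D$, either $y_1=y_2\in\Lambda$, or $y_1$ and $y_2$ lie in the same gap of $\Lambda$.

Choose $k\in C^\infty(\rr^2)$ that is positive on the interior of $D$ and zero elsewhere, and set
\[
w(y)=\int_{-\infty}^{y_1}\!\int_{-\infty}^{y_2}k,\qquad\Psi=x_1+x_2+w.
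\]
The function $w$ is smooth, nondecreasing in each variable, and bounded together with its derivatives. It vanishes when $\min(y_1,y_2)\le0$. For $y\ge0$ and $j\ne i$,
\begin{equation}\label{flat}
w_i(y)=0\quad\text{if }y_i\ge\gamma(y_j).
\end{equation}
Moreover,
\begin{equation}\label{strict}
y,y'\in D,\quad y'\le y,\quad y'\ne y\quad\Longrightarrow\quad w(y')<w(y).
\end{equation}
Indeed, suppose $y_1'<y_1$, and pick $z_1\in(y_1',y_1)\setminus\Lambda$. Then $\gamma^{-1}(z_1)<y_2$. For $z_2$ slightly above $\gamma^{-1}(z_1)$, the point $z$ is interior to $D$, and a neighborhood of it contributes to $w(y)$ but not to $w(y')$.

Choose a nonnegative $\pi\in C^\infty(\rr_+^2)$ that vanishes exactly when $y\in D$ and equals $x_1+x_2$ for large $|x|$. Define
\[
b_1=b_2=\frac12+\frac{r\Psi-\frac12\Delta\Psi}{\Psi_1+\Psi_2}-\pi .
\]
The quotient equals $r-\frac12$ when $\min(x_1,x_2)\le1$, and it is bounded together with its $y$-derivatives. So $b\in C^\infty(\rr_+^2)$ and (A1) holds. By construction, $L\Psi=-q$, where $q=\pi(\Psi_1+\Psi_2)\ge0$ vanishes only for $y\in D$ and for $x=0$. Using $\Psi$ as a test function, we find for every policy
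\begin{equation}\label{gap}
J(x,\zeta)=\Psi(x)-\ex\int_0^\infty e^{-rt}q(X)\,dt-\ex\sum_i\int e^{-rt}\,\partial_{x_i}w\,d\Gamma_i .
\end{equation}

\step2 {\em The value.} Let $x_1,x_2\ge e$, and fix $\delta>0$. Move to $y=(1,1)$ by an initial pulse. Afterwards, whenever $Y_i$ reaches $\gamma(Y_j)+\delta$, lower it by $\delta$. When $\min(Y_1,Y_2)$ reaches $0$, harvest everything.

Until that last pulse, the state stays in the compact set
\[
D_\delta=\{y\ge0:y_1\le\gamma(y_2)+\delta,\ y_2\le\gamma(y_1)+\delta\}.
\]
Each small pulse lowers $Y_1+Y_2$ by $\delta$, so these pulses do not accumulate. By \eqref{flat}, and because $w=0$ at the last pulse, no pulse changes $w$. Hence \eqref{gap} gives $J\ge\Psi(x)-r^{-1}\sup_{D_\delta}q$. Since $D_\delta$ decreases to $D$, we conclude that $V(x)=\Psi(x)$.

\step3 {\em Optimal paths.} Under an optimal policy, both expectations in \eqref{gap} vanish. By right continuity, at every time either $Y(t)\in D$ or $X(t)=0$. Also no pulse changes $w$. By \eqref{strict}, $Y(0)=(1,1)$, and $Y$ moves continuously in $D$ until the first time $\tau$ with $Y(\tau-)=(0,0)$. This time is almost surely finite, since a Brownian motion with bounded drift, minus a nondecreasing process, cannot stay in $[0,1]$ forever. We stop $Y$ at $\tau$, before any pulse at that time.

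\step4 {\em Simultaneous harvesting.} For $z\in\Lambda$, the line $\{y_i=z\}$ meets $D$ only at $(z,z)$. By Lemma~\ref{lem-riesz}, $Y_i$ has no local time at $z$ from either side. For each gap $I$ of $\Lambda$, Tanaka's formula therefore gives
\[
\big|I\cap[0,Y_i(t)]\big|-|I|=\int_0^t\one_I(Y_i)\,dY_i .
\]
Sum over the gaps, using dominated convergence for stochastic integrals, and subtract the result from $Y_i(t)-1=\int_0^tdY_i$. With $\mathcal T=\{t\in(0,\tau):Y_1(t)=Y_2(t)\in\Lambda\}$, we obtain
\[
\big|\Lambda\cap[0,Y_i(t)]\big|-|\Lambda|=\int_0^t\one_{\mathcal T}\,dY_i=-\int_0^t\one_{\mathcal T}\,d\zeta_i^c .
\]
The second equality holds because $\mathcal T$ is Lebesgue null, by Lemma~\ref{lem-ito}.

Since $Y(t)\in D$, the left side is the same for $i=1$ and $i=2$. At $t=\tau$ it equals $-1/2$. Thus $d\zeta_1^c$ and $d\zeta_2^c$ coincide on $\mathcal T$ and give it mass $1/2$. On $\mathcal T$ we have $X_1=X_2\ge1$, so $dZ_1^c$ and $dZ_2^c$ also coincide there, with mass at least $1/2$. This proves Theorem~\ref{thm-counter}. \qed

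\medskip
The positive results are specific to the plane, since Lemma~\ref{lem-riesz} and Proposition~\ref{prop-key} use complex analysis. We do not know whether Theorem~\ref{thm-main} extends to three or more species, or whether a Lotka--Volterra system with constant prices can have an indifference arc.

\end{document}
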